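\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Spectral Density near the Origin of Scale Free Networks with Two Species of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small eigenvalues of the adjacency matrix of a bipartite scale free network are studied rigorously at a finite mean degree. The degrees of species A obey a power law with exponent $\lambda_A$. Each node of species B selects a prescribed number of A-nodes at random. These numbers have a bounded moment of some order above one, and their minimum $d\geq3$ is attained by a positive fraction of the B-nodes. When $\lambda_A>2+1/(d-1)$ and the ratio of the numbers of A- and B-nodes exceeds an explicit sharp threshold, the hubs are shown to create a power law at the origin: the integrated spectral density is asymptotically proportional to $\mu^{2d(\lambda_A-2)}$, and the amplitude is determined. The law holds down to the smallest positive eigenvalues, which have Poisson statistics, the first one obeying a Weibull law. In the marginal case $\lambda_A=2+1/(d-1)$, again above the threshold, the exponent of the limiting integrated density is found to vary continuously with the ratio.
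\end{abstract}

\newpage

\section{Introduction}

A network is called scale free when its degree distribution has a power law tail with some exponent $\lambda$ \cite{AB}. Such a network contains hubs, and a hub of degree $\Delta$ gives the adjacency matrix a pair of eigenvalues near $\pm\sqrt{\Delta}$. This explains the tail $\mu^{-(2\lambda-1)}$ of the spectral density, which was derived by Dorogovtsev et al.\ \cite{DGMS}, and by Rodgers et al.\ \cite{RAKK} for the static model of Goh, Kahng and Kim \cite{GKK}. Rigorous results on the large eigenvalues and their eigenvectors are found in \cite{MP,CLV,BK}.

Nagao \cite{N} extended the static model to two species A and B, with connections only between different species. For a large mean degree his replica calculation gives the tail exponent $2\min(\lambda_A,\lambda_B)-1$. For a finite mean degree he used an effective medium approximation, and observed that it can fail around the origin. A numerical study of such networks by Slanina \cite{S} shows a region of low density at small eigenvalues. This region is particularly important for two species. The positive eigenvalues are the singular values of a rectangular matrix, and the smallest one measures how far its columns are from being linearly dependent.

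For dense rectangular matrices the origin lies in a gap \cite{BY}. A gap is also known for biregular graphs with unequal degrees \cite{BDH}, and for a class of inhomogeneous matrices whose mean degree is at least logarithmic \cite{DZ}. With fluctuating degrees and a finite mean degree, most results concern the rank. Its leading order is known \cite{CEGHR}, as is its exact value for Erd\H{o}s--R\'enyi graphs off the critical point \cite{GKSS}. A condition for full rank was proved in \cite{CGHLMR} for degrees with a finite moment of order above two. Coste and Salez \cite{CS} gave, for one species, conditions under which the mass of $(0,\mu]$ is $o(\mu^2)$ and conditions under which it is not $o(\mu)$. Huang, Rudelson and Tikhomirov \cite{HRT} showed under structural assumptions that random column subsets of very sparse matrices are rarely well invertible. These results give neither the exponent of the spectral density at the origin nor the law of the smallest singular value.

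In this paper both are determined for scale free networks in which every B-node makes at least $d\geq3$ selections among the A-nodes, under the assumptions (\ref{sizes}) below. An example is Nagao's network with the B-nodes selected fewer than $d$ times removed. Let there be $N$ nodes of type A and $M$ of type B. We suppose that $N/M$ tends to a limit above an explicit threshold $c_*$; below $c_*$ the kernel of the rectangular matrix has a dimension of order $M$. If $\lambda_A>2+1/(d-1)$, we prove that the integrated spectral density obeys a power law at the origin with exponent
\begin{equation}
\theta=2d(\lambda_A-2).
\end{equation}
In contrast to the tail exponent, $\theta$ does not involve $\lambda_B$. The smallest singular value is of order $N^{-1/\theta}$ and has a Weibull limit law. Each of the lowest modes is attached to a B-node all of whose neighbours are hubs, so that the hubs govern the bottom of the positive spectrum as well as its top. Degrees of infinite variance are allowed for both species. At $\lambda_A=2+1/(d-1)$, a value which also occurs in scale free satisfiability problems \cite{FKRSS}, hubs of all sizes cooperate and the exponent depends on $N/M$.

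The main difficulty is that the relevant hubs have polynomially many neighbours, so that their neighbourhoods need not be trees. We use the tree approximation only at a bounded depth, where the argument adapts those of \cite{BLS,CS}. The finer scales are reached by adding the B-nodes one at a time and following a resolvent weighted by the expected degrees. The general tools behind this step are distances to subspaces \cite{RV}, rank one updates of resolvents \cite{SV}, random restriction of matrices \cite{BT} and the matrix Laplace transform \cite{Tr}.

The model and the threshold are introduced in \S 2. The power law and the limit law are stated in \S 3 and deduced from a comparison with independent random variables. The marginal case is the subject of \S 4. Appendices A, B and C prove the comparison, and Appendix D treats the marginal case.

\section{Networks with Two Species of Nodes}

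Each A-node $j=1,\dots,N$ is given the probability
\begin{equation}
P_j=\frac{j^{-\alpha}}{\sum_{l=1}^N l^{-\alpha}},\qquad 0<\alpha<1 .
\end{equation}
Each B-node $k=1,\dots,M$ has a prescribed \emph{size} $e_k$ and makes $e_k$ draws from the distribution $P=(P_j)$. All draws are independent. We put $C_{jk}=1$ if $k$ draws $j$ at least once, and $C_{jk}=0$ otherwise. A-nodes and B-nodes are also called rows and columns, and $C_k$ is the $k$-th column of $C$.

We take the limit $N,M\to\infty$ with $N/M\to c\in(0,\infty)$. It is assumed throughout that, for an integer $d\geq3$ and some $\eta\in(0,1]$,
\begin{equation}\label{sizes}
e_k\geq d,\qquad \frac{\#\{k:e_k=e\}}{M}\to q_e,\qquad q_d>0,\qquad \sum_{k=1}^M e_k^{1+\eta}=O(M).
\end{equation}
The sizes may thus obey a power law with any exponent $\lambda_B>2$. In the model of \cite{N}, each step selects an A-node with probability $P_j$ and, independently, a B-node with probability proportional to $k^{-\beta}$, $0<\beta<1$. Let us condition on the selections of B-nodes and remove those selected fewer than $d$ times. The result is a network of the present kind, whose sizes satisfy (\ref{sizes}) in probability. Our results apply to it, with $M$, $c$ and $q_e$ referring to the remaining nodes.

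We use the notations
\begin{equation}
g(w)=\sum_e q_ew^e,\quad \bar e=g'(1),\quad p=\frac{\bar e}{c},\quad a_0=p(1-\alpha),\quad \kappa=\frac1\alpha-1 .
\end{equation}
With $L=\sum_ke_k$, the node $j$ is drawn $a_j=LP_j\sim a_0(N/j)^\alpha$ times on average. We call $a_j$ its \emph{weight}. The degree exponent of species A is $\lambda_A=1+1/\alpha=\kappa+2$, and
\begin{equation}\label{weights}
\sum_{j:\,a_j\geq x}P_j\sim(a_0/x)^\kappa,\qquad 1\ll x\ll N^\alpha .
\end{equation}
The left hand side is $O(x^{-\kappa})$ for all $x>0$.

By the usual breadth first coupling, the network converges locally in probability to a tree with two types of nodes. An A-root has the weight $a=a_0U^{-\alpha}$, with $U$ uniform on $(0,1)$. Any other A-node has a weight $\hat a$ with $\Pb(\hat a>x)=(a_0/x)^\kappa$, $x\geq a_0$. The number of children of an A-node is Poisson with mean equal to its weight. A B-root has $e$ children with probability $q_e$. Any other B-node has $\hat e-1$ children, where $\Pb(\hat e=e)=eq_e/\bar e$.

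Local convergence implies \cite{BL,B} that the empirical eigenvalue distribution of the adjacency matrix
\begin{equation}
\mathcal{A}=\begin{pmatrix}0&C\\C^\T&0\end{pmatrix}
\end{equation}
converges in probability to a symmetric measure $\rho$. Since $\rho$ has atoms, power laws are stated for the integrated density $\rho((0,\mu])$. Let $0\leq\mu_1\leq\dots\leq\mu_M$ be the square roots of the eigenvalues of $C^\T C$, and let $\rho_B$ be the limiting distribution of the $\mu_i^2$. Then $\rho((0,\mu])=\rho_B((0,\mu^2])/(1+c)$.

Now we define the threshold by
\begin{equation}\label{threshold}
c_*=\sup_{\zeta>0}\frac{g(\Theta(\zeta))}{\int_0^\zeta r\,\Theta'(r)\,\dd r},\qquad
\Theta(\zeta)=1-\int_0^1(1-\alpha)x^{-\alpha}\ee^{-\zeta(1-\alpha)x^{-\alpha}}\dd x .
\end{equation}
The ratio tends to $1$ as $\zeta\to\infty$, so that $c_*\geq1$. As $\zeta\to0$ it is of order $\Theta(\zeta)^{d-1}/\zeta$. In this limit $\Theta(\zeta)=O(\zeta|\ln\zeta|)$ for $\kappa\geq1$, while
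\begin{equation}\label{Theta}
\Theta(\zeta)\sim\Gamma(1-\kappa)\{(1-\alpha)\zeta\}^\kappa\qquad(\kappa<1).
\end{equation}
Hence $c_*$ is finite if and only if $(d-1)\kappa\geq1$, that is,
\begin{equation}
\lambda_A\geq\lambda_c:=2+\frac1{d-1}.
\end{equation}
Below, ``w.h.p.'' means with probability tending to one.

\begin{proposition}\label{below}
If $c<c_*$, there is an $\epsilon>0$ such that $\dim\ker C\geq\epsilon M$ w.h.p. In particular, this holds for every $c$ when $\lambda_A<\lambda_c$.
\end{proposition}

\begin{proof}
Theorem 3 of Bordenave, Lelarge and Salez \cite{BLS} gives the matching number of graphs converging to a two-type Galton--Watson tree with finite mean degrees. For our tree it says that the fraction of B-nodes missed by a maximum matching tends to $\max_{0\leq v\leq1}\Phi(v)$, where
\begin{equation}\label{Phi}
\Phi(v)=g(\Theta(pv))-c\int_0^{pv}r\,\Theta'(r)\,\dd r .
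\end{equation}
If $c<c_*$, then $\Phi(v)>0$ for some $v>0$. Since $\Phi'(v)=p\,\Theta'(pv)\{g'(\Theta(pv))-\bar ev\}$ is negative for $v\geq1$, the maximum over $[0,1]$ is positive. The rank of $C$ is at most the matching number.
\end{proof}

\section{Spectral Density near the Origin}

The amplitude of the power law involves the distributional equations
\begin{equation}\label{rde}
Y=1+\sum_{i=1}^{\mathrm{Poi}(\hat a)}y_i,\qquad y=\Bigl(\sum_{l=1}^{\hat e-1}\frac1{Y_l}\Bigr)^{-1},
\end{equation}
where the $y_i$ and $Y_l$ are independent copies of $y$ and $Y$. We always mean the minimal solution, which is the increasing limit of the iteration started from $y=0$. For $\lambda_A>\lambda_c$ and $c>c_*$, it is shown in Appendix A that $\bar y=\E y$ is finite. We then put
\begin{equation}
\theta=2d\kappa=2d(\lambda_A-2),\qquad K=q_d\,\frac{\Gamma(1+\kappa)^d}{\Gamma(1+d\kappa)}\,(a_0\bar y)^{d\kappa}.
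\end{equation}

\begin{theorem}\label{power}
Assume (\ref{sizes}), $\lambda_A>\lambda_c$ and $c>c_*$. Then
\begin{equation}\label{law}
\rho((0,\mu])\sim\frac{K}{1+c}\,\mu^\theta,\qquad\mu\downarrow0 .
\end{equation}
Moreover, for every sequence $\mu=\mu(N)\to0$ with $N\mu^\theta\to\infty$,
\begin{equation}\label{local}
\frac{\#\{i:\mu_i\leq\mu\}}{KM\mu^\theta}\to1\quad\text{in probability}.
\end{equation}
\end{theorem}

To describe the individual eigenvalues, we associate with a B-node $k$ of size $d$ and draws $j_1,\dots,j_d$ the number
\begin{equation}
z_k=\frac1{\bar y}\Bigl(\frac1{a_{j_1}}+\dots+\frac1{a_{j_d}}\Bigr),
\end{equation}
and put $z_k=\infty$ if $e_k>d$. Let $k_1,k_2,\dots$ list the B-nodes in increasing order of $z_k$.

\begin{theorem}\label{poisson}
Under the assumptions of Theorem \ref{power}, the matrix $C$ has rank $M$ w.h.p. The points $KM\mu_i^\theta$ converge in distribution to a Poisson process of unit intensity on $(0,\infty)$, and
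\begin{equation}
\Pb\bigl((KM)^{1/\theta}\mu_1>x\bigr)\to\ee^{-x^\theta},\qquad x\geq0 .
\end{equation}
For each fixed $i$, let $\psi^{(i)}$ be a unit eigenvector of $C^\T C$ with eigenvalue $\mu_i^2$. Then $\mu_i^2/z_{k_i}\to1$ and $|\psi^{(i)}_{k_i}|\to1$ in probability.
\end{theorem}

The mechanism is as follows. Put $\psi_k=1$ on a B-node $k$. The entry of $C\psi$ at a neighbouring hub $j$ can be nearly cancelled by giving small negative values to the other neighbours of $j$, of which there are about $a_j$. The optimal cancellation contributes about $1/(\bar ya_j)$ to $\|C\psi\|^2$ and hardly changes $\|\psi\|$. If all $d$ neighbours of $k$ are hubs, one obtains an eigenvalue near $z_k$. The next proposition, proved in Appendix C, says that this accounts for asymptotically all the small eigenvalues. Let
\begin{equation}
n(z)=\#\{i:\mu_i^2\leq z\},\qquad n^*(z)=\#\{k:z_k\leq z\}.
\end{equation}

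\begin{proposition}\label{compare}
Under the assumptions of Theorem \ref{power}, let $z=z(N)\to0$ with $\liminf Nz^{d\kappa}>0$. Then $\{n(z)-n^*(z)\}/(Nz^{d\kappa})\to0$ in probability. If $Nz^{d\kappa}$ is bounded, then w.h.p.\ all unit vectors $\psi$ with $\|C\psi\|^2\leq z$ satisfy
\begin{equation}\label{form}
\sum_{k=1}^M\min(z_k,2z)\,\psi_k^2\leq\|C\psi\|^2+o(z).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{power} and \ref{poisson}]
The condition $\lambda_A>\lambda_c$ is equivalent to $d\kappa>1/\alpha$, so that $1/z\ll N^\alpha$ in Proposition \ref{compare}. The finite $z_k$ are independent and identically distributed. By (\ref{weights}) and Dirichlet's integral,
\begin{equation}\label{dirichlet}
\Pb(z_k\leq z)\sim\frac{\Gamma(1+\kappa)^d}{\Gamma(1+d\kappa)}(a_0\bar yz)^{d\kappa}.
\end{equation}
Thus $n^*(z)$ is binomial with mean $\sim KMz^{d\kappa}$, and (\ref{local}) follows. Given continuity points $z\downarrow0$ of $\rho_B$, we let $N$ grow fast enough along them and obtain $\rho_B([0,z])\sim Kz^{d\kappa}$. This gives (\ref{law}).

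By (\ref{dirichlet}), the points $KMz_k^{d\kappa}$ converge to a unit Poisson process. At any finite set of values $z=(x/KM)^{1/(d\kappa)}$ with $x>0$ fixed, the integers $n(z)$ and $n^*(z)$ coincide w.h.p. Hence $\mu_i^2/z_{k_i}\to1$, which proves the assertions on the rank and the eigenvalues. The gaps between $z_{k_1},\dots,z_{k_{i+1}}$ are of order $N^{-1/(d\kappa)}$ in probability. Therefore (\ref{form}), with $x$ large, forces $\psi^{(1)}$ to concentrate on $k_1$. By orthogonality $\psi^{(2)}_{k_1}\to0$, so that (\ref{form}) forces $\psi^{(2)}$ to concentrate on $k_2$, and we continue by induction.
\end{proof}

\section{The Marginal Case}

Let us now suppose that $\lambda_A=\lambda_c$, so that $\kappa=1/(d-1)$ and $1-\alpha=1/d$. A hub then has, on average, a number of order one of neighbours whose other members are all hubs of comparable weight. The cancellation described in \S 3 is consequently repeated on every scale. For $0\leq s<1$ we define
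\begin{equation}\label{Xi}
\Xi(s)=\frac{q_d}{c}\,\frac{\Gamma(1-s)}{\Gamma(1+s)}\left\{\frac{\Gamma(1-\kappa)\Gamma(1+\kappa s)}{\Gamma(1-\kappa s)}\right\}^{d-1}.
\end{equation}
By (\ref{Theta}), the ratio in (\ref{threshold}) tends to $c\,\Xi(0)$ as $\zeta\to0$. Thus $\Xi(0)<1$ for $c>c_*$. The Taylor series of $\ln\Gamma$ gives
\begin{equation}
\ln\frac{\Xi(s)}{\Xi(0)}=2\sum_{n\geq1}\frac{\zeta_R(2n+1)}{2n+1}(1-\kappa^{2n})s^{2n+1},
\end{equation}
where $\zeta_R$ is Riemann's zeta function. Hence $\Xi$ is strictly increasing and diverges as $s\uparrow1$.

\begin{theorem}\label{marginal}
Assume (\ref{sizes}), $\lambda_A=\lambda_c$ and $c>c_*$. Let $s\in(0,1)$ be the solution of $\Xi(s)=1$. Then
\begin{equation}
\lim_{\mu\downarrow0}\frac{\ln\rho((0,\mu])}{\ln\mu}=\frac{2ds}{d-1}.
\end{equation}
\end{theorem}

The proof is given in Appendix D. As $c\to\infty$ we have $s\to1$, and the exponent approaches the value $2d\kappa$ of Theorem \ref{power}.

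If all sizes are equal to $d$, the threshold is $c_*=\Gamma(1-\kappa)^{d-1}$. Indeed, the right hand side of (\ref{Theta}) is an upper bound for $\Theta$, so that $(\Theta^d)'(r)\leq\Gamma(1-\kappa)^{d-1}r\,\Theta'(r)$. For example, when all sizes are $3$ and $\lambda_A=5/2$, the threshold is $c_*=\pi$, and
\begin{equation}
\rho((0,\mu])=\mu^{3s+o(1)},\qquad \frac{\Gamma(1-s)\,\Gamma(1+s/2)^2}{\Gamma(1+s)\,\Gamma(1-s/2)^2}=\frac c\pi .
\end{equation}
Every exponent in $(0,3)$ occurs. In particular, the mean density $\rho((0,\mu])/\mu$ diverges at the origin when $c$ is slightly above $\pi$, and vanishes there when $c$ is large.

We have not treated the case $d=2$, the point $c=c_*$, or the smallest singular value of a finite network in the marginal case.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

This Appendix contains the facts which follow from the tree approximation. For positive numbers $\omega_j$ and $t_k$, let
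\begin{equation}\label{res}
R=\Bigl(\diag(\omega_j)+\sum_k\frac{C_kC_k^\T}{t_k}\Bigr)^{-1}.
\end{equation}
As a quadratic form, $R$ increases when a column is removed, an $\omega_j$ is decreased or a $t_k$ is increased. On a finite tree, Schur's formula computes $1/R_{jj}$ by the recursion (\ref{rde}), with $\omega_j$ in place of $1$ and with $t_k$ added to $\sum_l1/Y_l$.

In this Appendix, the term $1$ in (\ref{rde}) is replaced by $\omega(\hat a)$, where either $\omega(a)=1$ or $\omega(a)=a$.

\begin{lemma}\label{tree}
Let $c>c_*$. Then $Y<\infty$ almost surely. Suppose that $\omega_j-\omega(a_j)\to0$ uniformly for bounded $a_j$, and that $t_k\to0$ uniformly for bounded $e_k$. Then $\sum_jP_j\delta_{R_{jj}}$ converges weakly in probability to the law of $1/Y$.
\end{lemma}

\begin{proof}
Let $Y_o$ be the value of the minimal solution at an A-root. Removing the columns outside the ball of radius $2n$ around $j$ bounds $R_{jj}$ from above. As $N\to\infty$ and then $n\to\infty$, the empirical law of these upper bounds tends to the law of $1/Y_o$, jointly with the weights. On the other hand $\omega_jR_{jj}\leq1$ and $\sum_j\omega_jR_{jj}\geq N-M$, because the second term in (\ref{res}) has rank at most $M$. Therefore
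\begin{equation}\label{trace}
c\,\E[\omega(a)/Y_o]\geq c-1 .
\end{equation}

Put $v=\Pb(y=\infty)$ and $w=\Pb(Y=\infty)$, so that $w=\Theta(pv)$ and $v=g'(w)/\bar e$. Write $Y_{j\to k}$ and $y_{k\to j}$ for the values on the two subtrees obtained by cutting an edge $jk$. The value at $j$ for the whole tree is $Y_j=Y_{j\to k}+y_{k\to j}$. Let each A-node with $Y_j<\infty$ send to each neighbour $k$ the mass
\[
\frac{y_{k\to j}}{Y_j}=\frac{1/Y_{j\to k}}{\sum_{i\sim k}1/Y_{i\to k}} .
\]
It sends $1-\omega(a_j)/Y_j$ in total. A B-node receives $1$ if at least two of the $Y_{i\to k}$ are finite, and $0$ otherwise. The mass transport principle \cite{AL} gives
\[
c\,\E\ee^{-av}-c\,\E[\omega(a)/Y_o]=1-g(w)-(1-w)g'(w).
\]
Here $(1-w)g'(w)=c\,\E[av\,\ee^{-av}]$, and the integral in (\ref{Phi}) equals $\E[1-(1+av)\ee^{-av}]$. Hence $c\,\E[\omega(a)/Y_o]=c-1+\Phi(v)$. Since $\Phi<0$ on $(0,1]$ for $c>c_*$, (\ref{trace}) forces $v=0$, and then $w=0$.

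Thus (\ref{trace}) is an equality. Consequently the average difference between $\omega_jR_{jj}$ and its upper bound tends to zero as $N\to\infty$ and then $n\to\infty$. Choosing $j$ with probability $P_j$ changes the weight of the root from $a$ to $\hat a$, and so changes $Y_o$ to $Y$.
\end{proof}

\begin{lemma}\label{tails}
Let $c>c_*$ and $\sigma>0$. Let $y'$ be the output of one iteration of (\ref{rde}) with inputs satisfying $\Pb(y_i>x)=x^{-\sigma}$, $x\geq1$. If $\Pb(y'>x)\leq x^{-\sigma}$ for all $x$ above some $x_0\geq1$, then there is an $A$ with $\Pb(y>x)\leq(A/x)^\sigma$ for all $x>0$.
\end{lemma}

\begin{proof}
Since $y$ is finite, we can choose $A\geq1$ with $\Pb(y>A)\leq x_0^{-\sigma}$. We show by induction that all the iterates obey the bound. It is trivial for $x<A$. For $A\leq x\leq Ax_0$ it holds because the iterates are dominated by $y$. If one iterate obeys the bound, the next is stochastically dominated by $Ay'$, which settles $x>Ax_0$.
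\end{proof}

Suppose that $\lambda_A>\lambda_c$, and choose $\max(1,\kappa)<\sigma'<\sigma<(d-1)\kappa$. Inputs with tail $O(x^{-\sigma})$ give $\E[Y^{\sigma'}\mid\hat a]=O(\hat a^{\sigma'})$, and hence $\Pb(Y>x)=O(x^{-\kappa})$. As $y'\leq\min_{l\leq d-1}Y_l$, the hypothesis of Lemma \ref{tails} holds. We conclude that
\begin{equation}\label{Ytail}
\E y<\infty,\qquad\Pb(Y>x)=O(x^{-\kappa}).
\end{equation}

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Here the diagonal of (\ref{res}) is estimated on scales depending on $N$. The assumptions of Proposition \ref{compare} are in force, and we put
\begin{equation}
\ell=\ln^2(1/z),\qquad t=z/\ell^2,\qquad\pi_0=\ell P_1 .
\end{equation}
Since $d\kappa>1+\kappa$ and $P_1=O(N^{-\kappa/(1+\kappa)})$, we have
\begin{equation}\label{scales}
1/t\leq N^{1/(d\kappa)+o(1)},\qquad\pi_0=o(t^\kappa),\qquad1/N=o(t^{1+\kappa}).
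\end{equation}
We fix an irrational $\kappa_0<\kappa$ and a number $\kappa_1$ with
\begin{equation}\label{exponents}
\max(1,\kappa)<\kappa_1<(d-1)\kappa_0 .
\end{equation}
The symbol $\lesssim$ hides a constant independent of $N$ and of the parameter $H$ below. The constant in $\lesssim_H$ may depend on $H$.

Repeated draws are handled as follows. Suppose that a column makes $m$ further draws, each of which repeats an earlier draw of that column with conditional probability at most $\pi$. Then the list of new rows equals $(j_1,\dots,j_r)$ with probability at most
\begin{equation}\label{pattern}
\binom mr\pi^{m-r}P_{j_1}\cdots P_{j_r}.
\end{equation}
For a column of size at most $\ell$ we may take $\pi=\pi_0$. With a large constant $r_0>d$, fixed in Step 2, we define a measure on lists by
\begin{equation}
\nu_n=\sum_{r=0}^{r_0}\pi_0^{\max(n-r,0)}P^{\otimes r}.
\end{equation}
If $\pi=\pi_0$ and $n\leq m\leq r_0$, the law of the list is thus $\lesssim\nu_n$. Singling out one entry of a list under $\nu_n$ leaves a measure $\lesssim P\otimes\nu_{n-1}$.

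\medskip\noindent{\bf Step 1. Small ball estimates}\medskip

Let $v_1,\dots,v_N$ be vectors such that, for all vectors $w$ and all $\xi\geq t$,
\begin{equation}\label{iso}
\sum_iP_i\langle v_i,w\rangle^2\leq\frac{\|w\|^2}L,\qquad F(\xi):=\sum_{i:\,\|v_i\|^2\leq\xi}P_i\leq H\xi^{\kappa_0}.
\end{equation}
The first condition implies $\|v_i\|^2\leq1/a_i\lesssim1$. For a list $S$ we write $v_S=\sum_{i\in S}v_i$. We say that $S$ \emph{cancels} $w$ at scale $\xi$ if $\|w+v_S\|^2\leq\xi$ although $\|v_i\|^2>4\xi$ for some $i\in S$.

\begin{lemma}\label{ball}
Assume (\ref{iso}), and let $t\leq\xi\leq1$ and $1\leq n\leq d$. Uniformly in $w$,
\begin{align}
\nu_n(S\text{ cancels }w)&\lesssim_HN^{-1}\bigl(1+\xi^{(n-1)\kappa_0-1}\bigr),\label{ball1}\\
\nu_d(S\text{ cancels }w)&\lesssim_HN^{-1}\bigl(\xi^{\kappa_0}+\xi^{(d-1)\kappa_0-1}\bigr).\label{ball2}
\end{align}
\end{lemma}

\begin{proof}
We work under $P^{\otimes r}$ and may suppose that $v_{j_1}$ is the longest vector of the list. If $S$ cancels $w$, the distance from $v_{j_1}$ to the line spanned by $w+\sum_{l\geq2}v_{j_l}$ is at most $\|v_{j_1}\|/2$. Its squared projection on this line is then at least $\frac34\max(4\xi,\|v_{j_2}\|^2,\dots,\|v_{j_r}\|^2)$. Markov's inequality in $j_1$ bounds the probability by a constant times
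\[
\frac1N\Bigl(1+\int_\xi^1F(x)^{r-1}x^{-2}\dd x\Bigr)\lesssim_H\frac{1+\xi^{(r-1)\kappa_0-1}}N .
\]
Since $\pi_0\leq\xi^{\kappa_0}$, this proves (\ref{ball1}), and also (\ref{ball2}) for the terms with $r<d$. The case $r=1$ and (\ref{scales}) show that a single $v_j$ lies in a given ball of radius $\sqrt\xi$ with probability $\lesssim_H\xi^{\kappa_0}$.

Now let $r\geq d\geq3$ and $x<\|v_{j_1}\|^2\leq2x$, where $x\geq4\xi$. Cancellation implies $|\langle v_{j_1},u\rangle|\geq x/(2r)$, where $u$ is $w$ or another vector of the list. In either case $\|u\|^2\lesssim x$. Given $u$, this has probability $\lesssim1/(Nx)$. As $r\geq3$, there is an entry, say $j_r$, involved in neither $v_{j_1}$ nor $u$. Given all the other entries, $v_{j_r}$ must lie in a fixed ball of radius $\sqrt\xi$. Finally, $\|v_{j_l}\|^2\leq2x$ for $1<l<r$. The probability is therefore $\lesssim_HN^{-1}\xi^{\kappa_0}x^{(r-2)\kappa_0-1}$. Summing over dyadic $x$ with $4\xi\leq x\lesssim1$ gives (\ref{ball2}).
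\end{proof}

Let us define
\[
\mathcal M_n(b)=\sup_w\int\bigl(t+\|w+v_S\|^2\bigr)^{-b}\nu_n(\dd S).
\]
The lists with all $\|v_i\|^2\leq4\xi$ have $\nu_n$-measure $\lesssim(F(4\xi)+\pi_0)^n$. We add (\ref{ball1}) and integrate against $\xi^{-b-1}\dd\xi$ over $[t,1]$. Both $\kappa_1$ and $\kappa_1+1-(d-2)\kappa_0$ are smaller than $d\kappa$, so that (\ref{scales}) yields, for fixed $H$,
\begin{align}
\mathcal M_{d-1}(\kappa_1)&\lesssim1+\int_t^1F(4\xi)^{d-1}\xi^{-\kappa_1-1}\dd\xi+o(1)\lesssim_H1,\label{mom1}\\
\mathcal M_{d-2}(1)&\lesssim_H1+t^{(d-2)\kappa_0-1}.\label{mom2}
\end{align}

\medskip\noindent{\bf Step 2. Adding the columns one at a time}\medskip

Let $R$ be any matrix of the form (\ref{res}), and let $\mathbf e_j$ be a coordinate vector. We put
\[
X_j=1/R_{jj},\qquad\phi=X_jR\mathbf e_j,\qquad R^{(j)}=R-X_jR\mathbf e_j\mathbf e_j^\T R .
\]
Then $\phi_j=1$ and $\sum_i\omega_i\phi_i^2\leq\langle\phi,R^{-1}\phi\rangle=X_j$. By the Sherman--Morrison formula, adding a term $uu^\T/\tau$ to $R^{-1}$ increases $X_j$ by
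\begin{equation}\label{update}
\Delta X_j=\frac{\langle u,\phi\rangle^2}{\tau+\langle u,R^{(j)}u\rangle}.
\end{equation}

If $\omega_i=a_i$, the vectors $v_i=R^{1/2}\mathbf e_i$ satisfy the first condition in (\ref{iso}), whatever the columns are. This is the reason for introducing the weights. The matrix $R^{(j)}$ is the Gram matrix of the projections of the $v_i$ orthogonal to $v_j$. These projections satisfy the same condition, and Markov's inequality bounds their distribution function by
\begin{equation}\label{project}
F(2\xi)+1/(L\xi)=F(2\xi)+o(\xi^\kappa),\qquad\xi\geq t .
\end{equation}
From now on $R$ denotes the matrix (\ref{res}) with $\omega_j=a_j$ and $t_k=te_k$.

\begin{lemma}\label{apriori}
For every $\epsilon>0$ there are a constant $H$ and, for large $N$, an event $\mathcal E$ of probability at least $1-\epsilon$, such that $X_j=1/R_{jj}$ satisfies
\begin{equation}\label{ap}
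\sum_jP_jX_j^{\kappa_0}\leq H\ \text{ on }\mathcal E,\qquad\E[X_j^{\kappa_1};\mathcal E]\lesssim a_j^{\kappa_1}\ \text{ for all }j .
\end{equation}
\end{lemma}

\begin{proof}
We first cut the long columns. For a large constant $D$, divide the draws of each column of size $e\geq2D$ into $\lfloor e/D\rfloor$ consecutive groups, all of size $D$ except the last. Every other column forms a single group. The \emph{piece} of a group is the indicator vector of the rows which its column draws for the first time in that group. Since $C_k$ is a sum of at most $e_k$ pieces $u$, we have $C_kC_k^\T/(te_k)\leq\sum uu^\T/t$. It therefore suffices to prove the lemma for the network of pieces, with $t_k=t$.

By (\ref{sizes}), any draw is a repeat with conditional probability at most $N^{-\eta'}$, for some $\eta'>0$. We take $D$ so large that $\eta'(D-d)\geq d$, and put $r_0=2D$. Then (\ref{pattern}) shows that each piece has a conditional law $\lesssim\nu_d$, given the earlier ones. The pieces have the local limit described in \S 2, with the group sizes as sizes. The cutting multiplies $Mg(w)$ by at most $1+\bar e/(Dq_d)+o(1)$. For large $D$ the pieces are thus still above the threshold (\ref{threshold}), and Lemma \ref{tree} and (\ref{Ytail}) apply to them. Hence there is a constant $b_0$ such that, for every fixed $\xi_0>0$, w.h.p.
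\begin{equation}\label{macro}
F(\xi)\leq b_0\xi^\kappa\quad\text{for all }\xi\geq\xi_0 .
\end{equation}
By monotonicity the same is then true for every subset of the pieces.

We add the pieces one at a time, starting from $X_j=a_j$. We stop as soon as $\sum_jP_jX_j^{\kappa_0}>H$ or (\ref{macro}) fails. Before stopping, $F(\xi)\leq H\xi^{\kappa_0}$ for all $\xi$. By (\ref{exponents}) we can choose $\xi_0=\xi_0(H)$ so that the range $\xi\leq\xi_0$ contributes at most $1$ to the integral in (\ref{mom1}), also after the projection (\ref{project}). The other range is controlled by (\ref{macro}). For large $N$, the projected vectors therefore satisfy $\mathcal M_{d-1}(b)\lesssim1$ for $b=1$ and $b=\kappa_1$, with a constant \emph{independent of $H$}.

We have $\phi_i^2\lesssim X_j$ and $\sum_iP_i\phi_i^2\leq X_j/L$. For these two values of $b$, (\ref{update}) gives the conditional bound
\[
\E\Bigl(\frac{\Delta X_j}{X_j}\Bigr)^b\lesssim\sum_iP_i\Bigl(\frac{\phi_i^2}{X_j}\Bigr)^b\mathcal M_{d-1}(b)\lesssim\frac1N .
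\]
Each step thus multiplies the mean of the stopped $X_j^{\kappa_1}$ by at most $1+O(1/N)$. There are $O(N)$ steps, so that the final stopped values satisfy $\E X_j^{\kappa_1}\lesssim a_j^{\kappa_1}$. Consequently $\E\sum_jP_jX_j^{\kappa_0}\lesssim\sum_jP_ja_j^{\kappa_0}\lesssim1$. The probability of stopping is $O(1/H)+o(1)$, and we let $\mathcal E$ be the event that stopping never occurs.
\end{proof}

\medskip\noindent{\bf Step 3. The resolvent at a hub}\medskip

Put $h=z^{-1+\epsilon_1}$, where $\epsilon_1>0$ is so small that
\begin{equation}\label{eps1}
(1-\epsilon_1)\{(2d-1)\kappa+1\}>d\kappa+2 .
\end{equation}
This is possible because $(d-1)\kappa>1$. A row is \emph{heavy} if $a_j\geq h$. Let $\cK$ be the set of columns of size $d$ whose draws are all heavy. We define
\begin{equation}\label{masses}
\omega_j=1+\frac{a_j}\ell,\qquad t_k=\begin{cases}te_k,&e_k\leq\ell,\\e_k/\ell,&e_k>\ell,\end{cases}
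\end{equation}
and denote the corresponding matrix (\ref{res}) by $\Pi$. Let $\Pi'$ be obtained from $\Pi$ by removing the columns in $\cK$, and $\Pi''$ from $\Pi'$ by replacing $\omega_j$ with $1$. Then
\begin{equation}\label{order}
R\lesssim\Pi\leq\Pi'\leq\Pi'',\qquad\Pi'\leq\ell\diag(1/a_j).
\end{equation}

\begin{lemma}\label{hub}
If $j=j(N)$ is such that $za_j$ is bounded away from $0$ and $\infty$, then $\bar ya_j\Pi_{jj}$ and $\bar ya_j\Pi''_{jj}$ tend to $1$ in probability.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of columns containing $j$. In probability, $|\mathcal J|/a_j\to1$ and the empirical law of the sizes in $\mathcal J$ tends to that of $\hat e$. Moreover
\begin{equation}\label{volume}
\E\sum_{k\in\mathcal J}e_k\leq\sum_ke_k(e_kP_j)^\eta\lesssim NP_1^\eta .
\end{equation}

We begin with a lower bound on $1/\Pi''_{jj}$. Explore, one after another and to a fixed depth, the branches starting at the columns of $\mathcal J$. Abandon a branch when it meets a node met before, or when a weight, a size or its number of nodes exceeds a large constant. Only $o(N)$ nodes and draws are revealed, so that each branch is, conditionally on the earlier ones, asymptotically distributed as in the limiting tree. The columns of the completed branches lie outside $\cK$ and form a tree with $j$. We remove all other columns and apply the law of large numbers. Letting the constant and then the depth tend to infinity, we find
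\begin{equation}\label{lowerhub}
1/\Pi_{jj}\geq1/\Pi''_{jj}\geq a_j(\bar y-o(1))\quad\text{w.h.p.}
\end{equation}

For the upper bound we condition on $\mathcal J$ and on the other columns, and add the columns of $\mathcal J$ one at a time. Initially $X=1/\Pi_{jj}=\omega_j=o(a_j)$. We stop if the current $R$ violates the first inequality in (\ref{ap}), or if the current $\Pi$ violates
\begin{equation}\label{levy}
\sum_{i:\,\Pi_{ii}\leq x}P_i\leq\Pb(1/Y\leq x+\epsilon_N)+\epsilon_N\quad\text{for all }x,
\end{equation}
where $\epsilon_N\to0$ slowly. Both conditions hold throughout if they hold at the end. By Lemmas \ref{tree} and \ref{apriori}, the probability of stopping is arbitrarily small for large $H$.

Let $u$ be the indicator vector of the members of the new column $k$ other than $j$. By (\ref{update}),
\[
\Delta X=(1+\langle u,\phi\rangle)^2y_k,\qquad y_k=(t_k+\langle u,\Pi^{(j)}u\rangle)^{-1},
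\]
and $\sum_iP_i\phi_i^2\leq\ell X/L$. Note that $R^{(j)}\lesssim\Pi^{(j)}$, as these are the inverses of principal submatrices of $R^{-1}$ and $\Pi^{-1}$.

Suppose first that $e_k\leq\ell$. The law of $u$ is at most $1+o(1)$ times the law produced by $e_k-1$ independent draws. Conditioning on all but $d-1$ of them, we get $\E y_k^{\kappa_1}\lesssim_H1$ from (\ref{mom1}). The vectors $\Pi^{1/2}\mathbf e_i$ have norm at most $1$, and satisfy the first condition in (\ref{iso}) with $\ell/L$ in place of $1/L$. For bounded $e_k$ it follows that $\langle u,\Pi^{(j)}u\rangle-\sum_iu_i\Pi_{ii}\to0$ in probability. Hence, by (\ref{levy}) and uniform integrability,
\[
\E y_k\leq\E\Bigl(\sum_{l=1}^{e_k-1}1/Y_l\Bigr)^{-1}+o(1)\qquad\text{for bounded }e_k .
\]
For every $e_k\leq\ell$, the Cauchy--Schwarz inequality and (\ref{mom2}) give
\[
\E[\langle u,\phi\rangle^2y_k]\lesssim_HX\,\ell^3N^{-1}\bigl(1+t^{(d-2)\kappa_0-1}\bigr).
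\]
The coefficients of $X$ sum to $o(1)$ over $\mathcal J$, because $a_j\lesssim1/t$ and both $1$ and $2-(d-2)\kappa_0$ are smaller than $d\kappa$.

Suppose next that $e_k>\ell$. Then $y_k\leq\ell/e_k$, and a row $i\neq j$ belongs to the column with conditional probability at most $e_kP_i$. Thus $\E\Delta X\leq2+2\ell^2e_kX/L$. By (\ref{volume}), these coefficients of $X$ also sum to $o(1)$ w.h.p.

We now use $(1+x)^2\leq1+\epsilon+(1+1/\epsilon)x^2$ with $\epsilon$ arbitrarily small, and iterate. For $\mathcal J$ outside an event of vanishing probability, the stopped value of $X$ has mean at most $a_j(\bar y+o(1))$. Together with (\ref{lowerhub}) and Markov's inequality, this proves the lemma on letting $H\to\infty$.
\end{proof}

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

We first convert bounds on the diagonal of an inverse into a bound on a quadratic form. Fix $0<\delta<1$ with $c/(1+\delta)>c_*$, and let $M_e$ be the number of columns of size $e$. Let $\hat C$ be the matrix of a network with $\lceil\delta M_e+\ln^2N\rceil$ additional columns of each size $e$ between $d$ and $\ln^3N$. It satisfies (\ref{sizes}) with the same $q_e$ and the ratio $c/(1+\delta)$.

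\begin{lemma}\label{delete}
Let $\ell\geq1$, and let $t_k>0$ depend only on $e_k$ and $N$. Put $\Lambda_0=\hat C^\T\hat C+\diag(t_k)$ and $D_k=(\Lambda_0^{-1})_{kk}$. One can couple $C$ and $\hat C$ so that w.h.p.\ $C$ consists of columns of $\hat C$ and
\begin{equation}\label{hardy}
\|C\psi\|^2+\sum_kt_k\psi_k^2\geq\frac\delta{8\ell}\sum_{k:\,e_k\leq\ln^3N}\frac{\psi_k^2}{D_k}
\end{equation}
on a subspace of $\mathbb R^M$. Its codimension is bounded by a random variable of mean at most $3M\ee^{-\ell/8}$.
\end{lemma}

\begin{proof}
Mark each column of $\hat C$ of size at most $\ln^3N$ independently with probability $\delta/4$. W.h.p.\ at least $M_e$ columns of each size $e$ are unmarked, and we take the first $M_e$ of them as the columns of $C$.

Condition on $\hat C$. Let $Z_k=\mathbf e_k\mathbf e_k^\T/(\ell D_k)$ if $k$ is marked, and $Z_k=0$ otherwise. Put
\[
\Lambda=\Lambda_0+\sum_k\E Z_k,\qquad W=\Lambda^{-1/2}\Bigl(\Lambda_0+\sum_kZ_k\Bigr)\Lambda^{-1/2}.
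\]
Then $\E W=I$ and $0\leq\ell\Lambda^{-1/2}Z_k\Lambda^{-1/2}\leq I$. For independent symmetric matrices $V_k$ one has $\E\Tr\exp\sum V_k\leq\Tr\exp\sum\ln\E\ee^{V_k}$ \cite[Lemma 3.4]{Tr}. Also $\ln\E\ee^{-V}\leq-(1-1/\ee)\E V$ when $0\leq V\leq I$. Therefore $\E\Tr\ee^{-\ell W}\leq3M\ee^{-(1-1/\ee)\ell}$, and the mean number of eigenvalues of $W$ below $1/2$ is at most $3M\ee^{-\ell/8}$. On a subspace whose codimension is this number, $\Lambda_0+\sum Z_k\geq\Lambda/2$. Restriction to vectors supported on the columns of $C$ gives (\ref{hardy}).
\end{proof}

We now prove Proposition \ref{compare}, using the notation of Appendix B and the $t_k$ of (\ref{masses}). A random quantity is called \emph{negligible} if it is $o(Nz^{d\kappa})$ in probability. Note that $N\ee^{-b\ell}$ is negligible for every $b>0$.

\medskip\noindent{\bf Step 1. The low modes are concentrated on $\cK$}\medskip

We claim that the number of columns $k\notin\cK$ with $e_k\leq\ell$ and $D_k>1/(z\ell^2)$ is negligible. In the proof of this claim, $R$ and $\cK$ refer to $\hat C$. Let $R^{[k]}$ be $R$ with the column $k$ removed. By Schur's formula,
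\[
\frac1{D_k}=t_k+\Bigl\langle\hat C_k,\Bigl(I+\sum_{k'\neq k}\frac{\hat C_{k'}\hat C_{k'}^\T}{t_{k'}}\Bigr)^{-1}\hat C_k\Bigr\rangle\gtrsim\langle\hat C_k,R^{[k]}\hat C_k\rangle .
\]
The columns in question thus satisfy $\langle\hat C_k,R^{[k]}\hat C_k\rangle\leq\xi$, where $\xi$ is a constant multiple of $z\ell^2$. Let $F_0$ be the part of $F$ coming from the rows which are not heavy. By (\ref{ap}), (\ref{weights}) and Markov's inequality, the matrix $R$ satisfies on $\mathcal E$, outside an event of vanishing probability,
\[
F(4\xi)\leq\ell\xi^\kappa,\qquad F_0(4\xi)\leq\ell\xi^\kappa(\xi h)^{\kappa_1-\kappa}.
\]
These bounds and (\ref{iso}) are inherited by $R^{[k]}\geq R$, which is independent of $\hat C_k$. We may therefore estimate the probability for the column $k$ conditionally on a matrix $R^{[k]}$ satisfying them.

Condition also on all but the last $\min(e_k,d+1)$ draws. By (\ref{ball2}), cancellation has probability $o(1/N)$. If there is no cancellation and $e_k>d$, each of the last $d+1$ draws is a repeat or has $R^{[k]}_{ii}\leq4\xi$. The probability of this is at most $(F(4\xi)+\pi_0)^{d+1}$. If there is no cancellation, $e_k=d$ and $k\notin\cK$, all draws have $R^{[k]}_{ii}\leq4\xi$ and one is not heavy. The probability of this is at most $dF(4\xi)^{d-1}F_0(4\xi)$. Both bounds are $o(z^{d\kappa})$, and summation over $k$ proves the claim.

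Next consider a column of $C$ with $e_k>\ell$. By the bounded differences inequality, the other columns miss a fixed positive fraction of the rows $j>N/2$, except with probability exponentially small in $N$. Each draw of the column $k$ then hits a new one of these rows with probability bounded below. Hence, for some $b>0$, all but a negligible number of these columns have at least $be_k$ neighbours of degree one. These neighbours contribute at least $be_k\psi_k^2$ to $\|C\psi\|^2$.

We intersect the subspace of Lemma \ref{delete} with the vectors vanishing on the two exceptional sets of columns. The resulting subspace $\mathcal V$ has negligible codimension. For a unit vector $\psi\in\mathcal V$ with $\|C\psi\|^2\leq z$, we obtain first from (\ref{masses}) and then from (\ref{hardy}) that
\begin{equation}\label{conc}
\sum_kt_k\psi_k^2\lesssim z/\ell,\qquad\sum_{k\notin\cK}\psi_k^2\lesssim1/\ell .
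\end{equation}
In the second bound we used $t_k\geq1$ for $e_k>\ell$.

\medskip\noindent{\bf Step 2. The effective matrix on $\cK$ is nearly diagonal}\medskip

Let $C_\cK$ consist of the columns in $\cK$, and put $Q'=C_\cK^\T\Pi'C_\cK$ and $Q''=C_\cK^\T\Pi''C_\cK$. Then $Q'\leq Q''$, and for $\chi\in\mathbb R^\cK$
\begin{equation}\label{schur}
\langle\chi,Q''\chi\rangle=\min_{\psi:\,\psi|_\cK=\chi}\Bigl(\|C\psi\|^2+\sum_{k\notin\cK}t_k\psi_k^2\Bigr).
\end{equation}
Condition on $\cK$ and on the other columns. This fixes $\Pi'$ and $\Pi''$. The draws of the columns in $\cK$ are independent, and equal a heavy row $j$ with probability of order $h^\kappa P_j$. There are $O(Nh^{-1-\kappa})$ heavy rows, so that (\ref{order}) gives
\[
\sum_{i,j\ \mathrm{heavy}}a_ia_j(\Pi'_{ij})^2\lesssim\ell^2Nh^{-1-\kappa}.
\]
For the outcomes $i,j$ of two different draws we thus have $\E(\Pi'_{ij})^2\lesssim\ell^2h^{\kappa-1}/N$. Put $z'_k=\sum_jC_{jk}\Pi'_{jj}$, and define $z''_k$ similarly. Since $\E|\cK|^2\lesssim N^2h^{-2d\kappa}$, (\ref{eps1}) yields
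\begin{equation}\label{HS}
\E\Tr\bigl(Q'-\diag(z'_k)\bigr)^2\lesssim\ell^2Nh^{-(2d-1)\kappa-1}=o(z^2\,Nz^{d\kappa}).
\end{equation}
Hence all but a negligible number of the eigenvalues of $Q'-\diag(z_k')$ are $o(z)$.

We next compare $z'_k$ and $z''_k$ with $z_k$. Fix $\epsilon>0$. Let $J$ be the set of heavy rows with $\min(\Pi'_{jj},1/(\bar ya_j))\leq2z$. Let $J'\subset J$ consist of those for which $\bar ya_j\Pi'_{jj}$ or $\bar ya_j\Pi''_{jj}$ differs from $1$ by more than $\epsilon$. For a small $b>0$, the rows with $a_j<b/z$ contribute $O(b^{\kappa_1-\kappa}z^\kappa)$ to $\E[P(J);\mathcal E]$, by (\ref{ap}) and (\ref{order}). The rows with $a_j>1/(bz)$ have total probability $O(b^\kappa z^\kappa)$. Lemma \ref{hub} applies uniformly to the remaining rows. Hence $P(J)=O(z^\kappa)$ and $P(J')=o(z^\kappa)$ in probability.

A column $k\in\cK$ with $\min(z_k,z'_k)\leq2z$ has all its draws in $J$. The number of such columns with a draw in $J'$ or a repeated draw has conditional mean $\lesssim|\cK|h^{d\kappa}P(J)^{d-1}(P(J')+P_1)$, and is negligible. Letting $\epsilon\to0$ slowly, we find that all but a negligible number of the columns $k\in\cK$ with $\min(z_k,z'_k)\leq2z$ satisfy
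\begin{equation}\label{diag}
z'_k=(1+o(1))z_k,\qquad z''_k=(1+o(1))z_k .
\end{equation}

\medskip\noindent{\bf Step 3. Counting the eigenvalues}\medskip

By (\ref{conc}) and (\ref{schur}), a unit vector $\psi\in\mathcal V$ with $\|C\psi\|^2\leq z$ satisfies $\langle\psi|_\cK,Q'\psi|_\cK\rangle\leq\|C\psi\|^2+o(z)$. We impose a negligible number of further linear conditions, to discard the exceptions in (\ref{HS}) and (\ref{diag}). Using (\ref{conc}) for the columns outside $\cK$, we then obtain (\ref{form}). The min-max principle gives $n(z)\leq n^*((1+o(1))z)$ up to a negligible term. If $Nz^{d\kappa}$ is bounded, negligible integers vanish w.h.p., so that (\ref{form}) holds without any linear condition.

Conversely, let $\cK_0$ be the set of columns which satisfy $z_k\leq(1-\epsilon_N)z$ and (\ref{diag}), where $\epsilon_N\to0$ slowly. The first condition implies $k\in\cK$ for large $N$. On $\cK_0$, the positive semidefinite matrix $Q''-Q'$ has diagonal entries at most $d(z''_k-z'_k)=o(z)$. All but $o(|\cK_0|)$ of its eigenvalues are therefore $o(z)$. With (\ref{HS}), it follows that $\langle\chi,Q''\chi\rangle\leq z\|\chi\|^2$ on a subspace of $\mathbb R^{\cK_0}$ of negligible codimension. The minimiser $\psi$ in (\ref{schur}) is linear in $\chi$ and has $\|\psi\|\geq\|\chi\|$. Hence $n(z)\geq n^*((1-\epsilon_N)z)$ up to a negligible term.

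By (\ref{dirichlet}), changing $z$ by a factor $1+o(1)$ changes $n^*(z)$ by a negligible amount. This completes the proof of Proposition \ref{compare}.

\section*{Appendix D}
\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

We finally prove Theorem \ref{marginal}. For $t>0$, let $Y(t)$ and $y(t)$ be the minimal solution of (\ref{rde}) with $t$ added to $\sum_l1/Y_l$. They increase to $Y$ and $y$ as $t\downarrow0$. At a B-root with $e$ children we put
\begin{equation}
G(t)=\Bigl(t+\sum_{l=1}^e\frac1{Y_l(t)}\Bigr)^{-1}.
\end{equation}
The adjacency operator of the limiting tree is almost surely essentially self-adjoint \cite[Proposition 2.2]{B}, so that diagonal resolvent entries converge under local convergence. Thus, for fixed $t$, the empirical law of $((C^\T C+t)^{-1})_{kk}$ tends to the law of $G(t)$. Moreover $G(t)=\int(x+t)^{-1}\rho_o(\dd x)$ for a random probability measure $\rho_o$ on $[0,\infty)$ with mean $\rho_B$. We shall use the identity $a_0\Pb(\hat e=d)=q_d/c$.

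\medskip\noindent{\bf Step 1. Upper bound}\medskip

Let $0<\sigma<s$, and take inputs with $\Pb(y_i>x)=x^{-\sigma}$ in (\ref{rde}). As $u\to0$, we have $1-\E\ee^{-uy_i}\sim\Gamma(1-\sigma)u^\sigma$. By (\ref{Theta}) and Karamata's Tauberian theorem, the first equation of (\ref{rde}) produces a tail
\begin{equation}\label{amp}
\Pb(Y>x)\sim B(\sigma)x^{-\kappa\sigma},\qquad B(\sigma)=\frac{\Gamma(1-\kappa)}{\Gamma(1-\kappa\sigma)}\{a_0\Gamma(1-\sigma)\}^\kappa .
\end{equation}
In the second equation only $\hat e=d$ contributes to the leading order, and Dirichlet's integral gives
\begin{equation}\label{gain}
\Pb(y'>x)\sim\Pb(\hat e=d)\frac{\{B(\sigma)\Gamma(1+\kappa\sigma)\}^{d-1}}{\Gamma(1+\sigma)}x^{-\sigma}=\Xi(\sigma)x^{-\sigma}.
\end{equation}
Choose $\delta$ in Lemma \ref{delete} so small that $(1+\delta)\Xi(\sigma)<1$. Lemma \ref{tails} and (\ref{amp}) then give $\Pb(Y>x)=O(x^{-\kappa\sigma})$ for the minimal solution on the limiting tree of $\hat C$. Since $G(t)\leq\min_{l\leq d}Y_l$, this tree satisfies $\Pb(G(t)\geq x)=O(x^{-d\kappa\sigma})$, uniformly in $t$.

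Now fix a small $z$, and use Lemma \ref{delete} with $t_k=z$ and $\ell=\ln^2(1/z)$. A nonzero vector of the subspace which vanishes on the columns with $D_k\geq\delta/(16\ell z)$ or $e_k>\ln^3N$ satisfies $\|C\psi\|^2>z\|\psi\|^2$. Letting $N\to\infty$, we obtain
\begin{equation}\label{upper}
\rho_B([0,z))\leq O\bigl((\ell z)^{d\kappa\sigma}\bigr)+3\ee^{-\ell/8}.
\end{equation}
In particular, $\rho_B$ has no atom at zero.

\medskip\noindent{\bf Step 2. Lower bound}\medskip

Let $s<\sigma<1$ and $f(x)=\Pb(y(t)>x)$. We put
\[
x_+=\frac1{t\ln(1/t)},\qquad m=\sqrt{\ln x_+},\qquad V(x)=x^{-\sigma}\Bigl(\ln\frac{x_+}x\Bigr)^m .
\]
Since $Y(t)$ is unbounded, $f$ is positive on $[1,x_+]$. Choose $x_t\in[1,x_+)$ which minimises $f/V$ up to a factor $1+t$. We claim that $x_t$ stays bounded as $t\downarrow0$.

Otherwise there is a sequence along which $x_t\to\infty$ and $\sigma+m/\ln(x_+/x_t)$ tends to some $\sigma_*\in[\sigma,\infty]$. Along it $f(x_t)\to0$, because $y(t)\leq y<\infty$. The choice of $x_t$ gives
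\[
\liminf\frac{f(rx_t)}{f(x_t)}\geq r^{-\sigma_*}
\]
for all $r>0$ if $\sigma_*<\infty$, and for $0<r<1$ if $\sigma_*=\infty$. Given $\hat a=b/f(x_t)$, the points $y_i(t)/x_t$ form a Poisson process whose mean number of points above $r$ is asymptotically at least $br^{-\sigma_*}$.

If $\sigma_*<1$, their sum asymptotically dominates $b^{1/\sigma_*}Z$, where $Z$ is the stable variable with $\E\ee^{-uZ}=\exp\{-\Gamma(1-\sigma_*)u^{\sigma_*}\}$. By Fatou's lemma,
\[
\liminf\frac{\Pb(Y(t)>rx_t)}{f(x_t)^\kappa}\geq\int_0^\infty\kappa a_0^\kappa b^{-\kappa-1}\Pb(b^{1/\sigma_*}Z>r)\,\dd b=B(\sigma_*)r^{-\kappa\sigma_*},
\]
where we used $a_0^\kappa\E Z^{\kappa\sigma_*}=B(\sigma_*)$. If $\sigma_*\geq1$, the sum tends to infinity in probability for every $b$, and the lower limit is infinite. On the other hand,
\[
f(x_t)\geq\Pb(\hat e=d)\,\Pb\Bigl(\sum_{l=1}^{d-1}\frac{x_t}{Y_l(t)}<1-tx_t\Bigr),
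\]
and $tx_t\to0$. The event on the right is increasing in each $Y_l(t)$. We divide by $f(x_t)=f(x_t)^{(d-1)\kappa}$ and repeat the calculation (\ref{gain}). This gives $1\geq\Xi(\sigma_*)$ if $\sigma_*<1$, and $1\geq\infty$ otherwise. As $\sigma_*>s$, both are false, and the claim is proved.

Since $y$ is unbounded, $f(x_t)$ is then bounded below for small $t$. Hence
\begin{equation}\label{flower}
f(x)\gtrsim x^{-\sigma}\Bigl(\frac{\ln(x_+/x)}{\ln x_+}\Bigr)^m,\qquad1\leq x<x_+ .
\end{equation}
Take $t=z^{1+\epsilon}$ with $\epsilon>0$ fixed, and $x=4d/z$. Then (\ref{flower}) gives $f(x)\geq z^{\sigma+o(1)}$ as $z\to0$. Since $y(t)\leq\min_{l\leq d-1}Y_l(t)$, we have $\Pb(Y(t)>x)\geq f(x)^\kappa$. It follows that $\Pb(G(t)\geq2/z)\geq q_df(x)^{d\kappa}$. On this event $\rho_o([0,z])\geq t/z$, because $G(t)\leq\rho_o([0,z])/t+1/z$. Therefore
\begin{equation}\label{lower}
\rho_B([0,z])\geq z^{\epsilon+d\kappa\sigma+o(1)}.
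\end{equation}
Letting $\epsilon\to0$ and $\sigma\to s$ in (\ref{upper}) and (\ref{lower}), we obtain Theorem \ref{marginal}.

\end{document}
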